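\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Etest}{E_{\mathrm{test}}}
\newcommand{\din}{\Delta_{\mathrm{IN}}}
\newcommand{\dout}{\Delta_{\mathrm{OUT}}}

\title{Exact Asymptotics for Identifying the Outlier Channel\\ from Sublinearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to identify the noise channel of a regression model with Gaussian inputs in dimension $d$, when the direction of the teacher is unknown. We prove that telling any two distinguishable channels apart takes order $d^{k/(k+1)}$ samples, where $k$ is the first Hermite order at which they differ, except in one degenerate case where it takes order $d$. For $k\ge2$, outside that case, we compute the exact limit of the optimal testing error at the critical sample size, and we give a linear-time test that attains it. No regularity is required of the channels. We apply this to the outlier model for which Vilucchio, Troiani, Erba and Krzakala showed that robust estimators miss the norm of the teacher, and proposed to take the norm from an oracle or from clean data. When outliers are a minority, the corrupted data can replace this oracle, uniformly over the unknown parameters, if and only if $n\gg d^{3/4}$. Detecting outliers that leave the label distribution unchanged takes order $d^{2/3}$ samples. Without outliers, the known threshold for the norm is $d^{1/2}$.
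\end{abstract}

\section{Introduction}

Outliers whose labels depend on the signal bias the standard estimators of linear regression. Vilucchio, Troiani, Erba and Krzakala \cite{VTEK} quantified this effect when the number of samples $n$ is proportional to the dimension $d$. As $\alpha=n/d$ grows, empirical risk minimisation (ERM) with the $\ell_2$, $\ell_1$ or Huber loss finds the direction of the teacher but can miss its norm. Their remedy is an oracle for the norm or a clean validation set. Their Bayes-optimal benchmark also uses side information, since it is given the output channel.

We ask how far this side information can be dispensed with. The norm and the outlier parameters together form the channel that maps the projection of the input on the teacher's direction to the label. The question is therefore how many samples identify a channel when the direction is unknown. The answer lies at $\sqrt d\ll n\ll d$. In this range the signal is easy to detect, but every estimate of it is asymptotically orthogonal to the truth. \textbf{We prove the following.}
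\begin{itemize}[noitemsep,wide=0pt]
\item \textbf{Exact optimal error for two channels.} Suppose that two channels share a non-zero first Hermite coefficient and first differ at order $k\ge 2$. When $n^{k+1}/d^k$ converges, the optimal testing error converges to an explicit Gaussian tail. A test based on one step of message passing attains it.
\item \textbf{A complete list of sample complexities.} Any two distinguishable channels require a sample size of order $1,\ d^{1/2},\ d^{2/3},\ d^{3/4},\dots$, or $d$. The Hermite coefficients determine which.
\item \textbf{The norm oracle can be replaced exactly above $d^{3/4}$ samples.} In the model of \cite{VTEK}, with unknown parameters and a minority of outliers, the norm can be estimated consistently if and only if $\alpha\gg d^{-1/4}$. With $J$ populations of outliers the threshold is $n\asymp d^{(2J+1)/(2J+2)}$.
\item \textbf{Outliers can stay invisible up to $d^{2/3}$ samples.} We give the optimal detection error as a function of the outlier parameters.
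\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:test} states the results for general channels. Sections~\ref{sec:norm} and~\ref{sec:param} apply them to outliers. All proofs are in Appendix~\ref{app}.

\section{Related works}\label{sec:related}

The two-component noise model goes back to \cite{Box}, and we use the version of \cite{VTEK}. That convex ERM recovers the direction up to scale is classical \cite{LiDuan}. Bayes-optimal errors for a known channel were established in \cite{Barbier}. For contaminated responses, \cite{DGKPX} obtains optimal rates for the whole regression vector, a task that needs at least order $d$ samples.

In the linear model without outliers, order $\sqrt d$ samples are necessary and sufficient to detect a dense signal and to estimate its norm \cite{ITV,Dicker,VG}. Moment estimators of the norm for generalised linear models with a known link are given in \cite{CLM}. The closest work on sublinear sample sizes is that of Kong and Valiant \cite{KV}. They estimate the norm of the best linear predictor from order $\sqrt d$ samples for general labels. In the presence of outliers, this is the biased norm. They also prove lower bounds with exponents approaching one when the input covariance is unknown. In our setting the covariance is known, and the obstruction comes from the channel.

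The coefficients $\zeta_l$ used below are those of Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB}. They compare a single-index model with pure noise, and show that order $d$ samples suffice to recover the direction. Gaussian limits of log-likelihood ratios against pure noise are known for spiked matrices \cite{OMH,EKJ}. Here both hypotheses contain a detectable signal, so a second moment computed against pure noise diverges. Such planted-versus-planted problems have been studied for graphs and submatrices through low-degree polynomials \cite{RSWY,SGSW}. Our lower bounds hold for all tests. To our knowledge, neither the thresholds $d^{k/(k+1)}$, $k\ge2$, for channels nor the limiting error were known.

We borrow several tools. Moment matching for finite mixtures is standard \cite{Lindsay,WuYang}, as are Hermite moments for mixtures of regressions \cite{SJA}. The analysis of our test uses the conditioning argument of \cite{Bolthausen,BM}. Splitting an independent component off a Gaussian vector is familiar from spin systems \cite{BB}. The new step is a leave-one-out bound, with the sharp constant, on the Fisher information about the channel.

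\section{Data and Noise Model}\label{sec:model}

We observe $n$ independent pairs $(x_i,y_i)$ with
\begin{equation}
x_i\sim\cN(0,\Id_d),\qquad s_i=x_i\cdot u,\qquad y_i\sim P(\cdot\,|\,s_i).
\end{equation}
The unit vector $u$ is unknown. The \emph{channel} $P$ is any Markov kernel from $\RR$ to $\RR$ that does not depend on $d$. We write $X$ for the matrix with rows $x_i$, and $\alpha=n/d$. Limits are taken as $d\to\infty$.

\paragraph{Outliers.} For a teacher $w^\star=\tau\sqrt d\,u$, the model of \cite{VTEK} is the channel
\begin{equation}\label{eq:outliers}
y=\begin{cases}\tau s+\sqrt{\din}\,z&\text{with probability }1-\epsilon,\\ \beta\tau s+\sqrt{\dout}\,z&\text{with probability }\epsilon,\end{cases}\qquad z\sim\cN(0,1).
\end{equation}
The prior of \cite{VTEK} makes $\tau\to1$. We treat $\tau$ as unknown, since it is what the oracle supplies.

More generally, we allow $J\ge1$ populations of outliers. Then $y=b_js+\sqrt{\Delta_j}\,z$ with probability $\epsilon_j$, for $j=0,\dots,J$, where
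\begin{equation}\label{eq:params}
b_0=\tau>0,\qquad b_j\ge0,\qquad \Delta_j>0,\qquad \epsilon_j\geq 0,\qquad \epsilon_0=1-\textstyle\sum_{j\ge1}\epsilon_j>\frac12 .
\end{equation}
The last condition singles out the inliers. Put $m_l=\sum_j\epsilon_jb_j^l$. We call the parameters \emph{camouflaged} if $b_j^2+\Delta_j$ has the same value $\sigma^2$ for all $j$, so that inliers and outliers have the same label distribution. An example is $\beta=0$, $\dout=\tau^2+\din$, where each outlier carries the label of an unrelated input.

\paragraph{Separation order.} Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $h_l$ be the orthonormal Hermite polynomials. For one sample, let $p$ be the law of $y$ and define
\begin{equation}
\zeta_l(y)=\E[h_l(s)\,|\,y],\qquad \nu_l(dy)=\zeta_l(y)\,p(dy).
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$, and $|\cdot|$ for the Euclidean norm. Jensen's inequality and hypercontractivity give $\|\zeta_l\|_{L^r(p)}\le(r-1)^{l/2}$ for $r\ge2$.

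The measures $\nu_l$, $l\ge 0$, determine the channel for almost every $s$. The reflected channel $P(\cdot\,|-s)$ produces the same data from $-u$, and has measures $(-1)^l\nu_l$. The \emph{separation order} of two channels $P_0,P_1$ is the largest $k$ such that, after reflecting $P_1$ if necessary, $\nu^0_l=\nu^1_l$ for all $l<k$. We always make this reflection. If $k=\infty$ the two models coincide, so we assume $k<\infty$.

\paragraph{Performance metric.} The optimal testing error is
\begin{equation}
\Etest=\inf_\psi\Big[\sup_u\PP_{0,u}(\psi=1)+\sup_u\PP_{1,u}(\psi=0)\Big],
\end{equation}
where $\psi$ ranges over all randomised tests. It is non-increasing in $n$. Applying a random rotation to the inputs shows that $\Etest=1-\TV(\PP_0,\PP_1)$, where $\PP_0,\PP_1$ are the laws of the data when $u$ is uniform on the sphere.

\section{Characterisation of the optimal testing error}\label{sec:test}

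Suppose $k\ge2$. The two channels then share $p$ and $\zeta_1$. Set
\begin{equation}
\rho=\|\zeta_1\|^2,\qquad D=\zeta^1_k-\zeta^0_k\neq0 .
\end{equation}

\paragraph{The test.} Assume $\rho>0$. Let $a_i=\zeta_1(y_i)$ and $c=\sqrt{\rho\alpha/(1+\rho\alpha)}$, and compute
\begin{equation}\label{eq:S}
\begin{gathered}
v=\frac{X^\top a}{|X^\top a|},\qquad \omega=Xv-\frac{a\cdot Xv}{|a|^2}\,a+c\,a,\\
S=\frac1{\sqrt n\,\|D\|}\sum_{i=1}^n\Big[D(y_i)\,h_k(\omega_i)-c^k\langle D,\zeta_k^0\rangle\Big],
\end{gathered}
\end{equation}
with $S=0$ if $a=0$. This takes two matrix--vector products. The direction $v$ has overlap close to $c$ with $u$. The correction in $\omega$ is an Onsager term, which removes the effect of using the data twice. An overlap $c$ damps the $k$-th Hermite coefficient by $c^k$, so the signal-to-noise ratio of $S$ is of order $n\alpha^k$. Our main theorem says that no test does better, even in the constant.

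\begin{theorem}\label{thm:exact}
Let $P_0,P_1$ be any two channels with separation order $k\ge2$ and $\rho>0$. If $n^{k+1}/d^k\to\kappa\in(0,\infty)$, then
\begin{equation}
\Etest\longrightarrow 2\,\Phi\big(-\sqrt I/2\big),\qquad I=\kappa\,\rho^k\,\|D\|^2 .
\end{equation}
The test that chooses $P_1$ when $S>\sqrt I/2$ attains this limit.
\end{theorem}

The theorem covers noiseless channels and discrete labels. To prove the lower bound, we interpolate between the two channels and bound the Fisher information along the path. Because $n\ll d$, part of the randomness of $Xu$ can be moved into the channel, which makes any channel smooth. The score is then the conditional expectation of a sum of orthogonal leave-one-out terms, and its leading part can be computed. The details are in Appendices~\ref{app:test}--\ref{app:lan}.

The remaining pairs of channels are handled by standard arguments in Appendix~\ref{app:class}. This gives a full classification.

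\begin{theorem}\label{thm:class}
Let $P_0,P_1$ be any two channels with separation order $k$, and put
\begin{equation}
n_c=\begin{cases}d&\text{if }k\ge2\text{ and }\rho=0,\\ d^{k/(k+1)}&\text{otherwise.}\end{cases}
\end{equation}
Then $\Etest\to1$ if $n/n_c\to0$, and $\Etest\to0$ if $n/n_c\to\infty$.
\end{theorem}

In the case $n_c=d$ we make no claim about running time. Computational barriers are expected there \cite{DPLB}.

\section{Consistency of norm calibration without an oracle}\label{sec:norm}

We say that the norm \emph{can be calibrated} on a parameter set $\Theta$ if some estimator $\hat\tau$ satisfies $\sup_{\Theta,u}\PP(|\hat\tau-\tau|>\delta)\to0$ for every $\delta>0$.

\begin{theorem}\label{thm:norm}
Let $\Theta$ be a compact set of parameters satisfying \eqref{eq:params}.
\begin{itemize}[noitemsep,wide=0pt]
\item Suppose that the interior of $\Theta$ contains a camouflaged point. Then the norm can be calibrated if and only if $n/d^{(2J+1)/(2J+2)}\to\infty$. For the model \eqref{eq:outliers}, this reads $n/d^{3/4}\to\infty$.
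\item Suppose instead that $J=1$, that $\beta\in[0,1)$ is fixed on $\Theta$, and that the interior of $\Theta$ in the remaining parameters contains a camouflaged point. Then the norm can be calibrated if and only if $n/d^{2/3}\to\infty$.
\end{itemize}
The two ``if'' statements hold without the assumptions on the interior.
\end{theorem}

The proof is in Appendix~\ref{app:norm}. For a concrete hard pair, take two camouflaged channels with $\sigma^2=2$ and
\[
(\epsilon,\tau,\beta\tau)=(0.1,\ 1,\ 0)\qquad\text{and}\qquad(\epsilon,\tau,\beta\tau)=(0.2,\ 1.05,\ 0.3).
\]
Both have $m_1=m_2=0.9$, while $m_3$ equals $0.9$ and $0.9315$ respectively. Their norms differ, yet with $o(d^{3/4})$ samples no test separates them asymptotically better than a coin flip.

Every fixed $\alpha>0$ lies above the threshold. If an ERM estimator $\hat w$ makes an angle $\vartheta$ with the teacher, the rescaled vector $\hat\tau\sqrt d\,\hat w/|\hat w|$ has squared error per coordinate $2\tau^2(1-\cos\vartheta)+o_P(1)$. By \cite[Theorem~5.1]{VTEK}, the limiting angle vanishes as $\alpha\to\infty$ for the three losses studied there. Hence, for $\epsilon<1/2$, consistency needs neither an oracle nor clean data.

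\section{Dependency of the testing error on the parameters}\label{sec:param}

In population $j$ of a camouflaged channel, $(s,y/\sigma)$ is a standard Gaussian pair with correlation $b_j/\sigma$. In particular $y$ is independent of $j$. Therefore
\begin{equation}\label{eq:camo}
p=\cN(0,\sigma^2),\qquad \zeta_l(y)=m_l\,\sigma^{-l}\,h_l(y/\sigma).
\end{equation}
Since $m_1>0$, the separation order of two camouflaged channels with the same $\sigma$ is the first $l$ at which their moments $m_l$ differ.

Let $\Gamma=1-\epsilon+\epsilon\beta$. For the channel \eqref{eq:outliers} we have $m_1=\Gamma\tau$ and $m_2-m_1^2=\epsilon(1-\epsilon)(1-\beta)^2\tau^2$. Theorem~\ref{thm:exact} with $k=2$ gives the following.

\begin{corollary}\label{cor:detect}
Let $P_1$ be a camouflaged channel \eqref{eq:outliers} with $0<\epsilon<1/2$ and $\beta\ne1$. Let $P_0$ be the outlier-free linear channel with slope $\Gamma\tau$ and Gaussian noise of variance $\sigma^2-\Gamma^2\tau^2$. If $n^3/d^2\to\kappa\in(0,\infty)$, then
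\begin{equation}
\Etest\longrightarrow 2\,\Phi\Big(-\frac{\sqrt\kappa}{2}\,\epsilon(1-\epsilon)(1-\beta)^2\,\Gamma^2\,\frac{\tau^4}{\sigma^4}\Big).
\end{equation}
\end{corollary}

For $n\ll d^{2/3}$, the corrupted dataset is thus indistinguishable from a clean one whose teacher has norm $\Gamma\tau$. This is the norm to which least squares converges in \cite{VTEK}. For $\beta=0$ and fixed $\tau/\sigma$, the argument of $\Phi$ is proportional to $\epsilon(1-\epsilon)^3$, so outliers are easiest to detect at $\epsilon=1/4$. Beyond that fraction, the loss of overlap with the teacher outweighs the gain from having more outliers.

\section{Concluding remarks}

In the worst case, the outlier model \eqref{eq:outliers} has three thresholds below the proportional regime. The signal becomes visible at $d^{1/2}$ samples, the outliers at $d^{2/3}$, and the norm of the teacher at $d^{3/4}$. They are the first terms of a hierarchy that governs all pairs of channels, and from the second term on we have determined the exact optimal error.

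Our proofs use Gaussian inputs with known covariance and channels that do not depend on $d$. We have not treated unknown covariances, where the obstruction of \cite{KV} would combine with the one found here, or teachers with several directions.

\appendix
\section{Mathematical details}\label{app}

In Appendices~\ref{app:test}--\ref{app:lan} we work under the hypotheses of Theorem~\ref{thm:exact}. Thus $\alpha\to0$, $n\alpha^k\to\kappa$ and, since $k\ge2$, $d^{-1/2}=O(\alpha^{3/2})$. For $\theta\in[0,1]$ let $P_\theta=(1-\theta)P_0+\theta P_1$. This channel has label law $p$ and coefficients $\zeta^\theta_l=\zeta_l^0+\theta D_l$, where $D_l=\zeta_l^1-\zeta_l^0$. We have $D_l=0$ for $l<k$, $D_k=D$, and $\int D_l\,dp=0$ for all $l$. Let $\PP_\theta$ be the law of the data under $P_\theta$ with $u$ uniform. The letters $Z,Z_0,Z_1,Z_2$ denote independent standard Gaussian variables.

\subsection{Theorem \ref{thm:exact}: distribution of the test statistic}\label{app:test}

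We show that, under the channel $P_\theta$,
\begin{equation}\label{eq:clt}
S\Longrightarrow\cN(\theta\sqrt I,1).
\end{equation}
The law of $S$ does not depend on $u$, so this proves the claim about the test.

Write $X=su^\top+X^\perp$. The rows of $X^\perp$ are independent $\cN(0,\Id-uu^\top)$ vectors, independent of $(s,y)$. Then
\begin{equation}\label{eq:Xa}
|X^\top a|^2=(a\cdot s)^2+|a|^2\chi^2_{d-1}.
\end{equation}
Both $a\cdot s$ and $|a|^2$ equal $n\rho\,(1+O_P(n^{-1/2}))$. Hence $\hat c:=u\cdot v=c\,(1+O_P(n^{-1/2}))$.

Let $\Pi=\Id-aa^\top/|a|^2$. Given $(s,y)$, the Gaussian matrix $\Pi X^\perp$ is independent of $(X^\perp)^\top a$, and therefore of $v$. So we may write $\Pi Xv=\Pi(\hat cs+\sqrt{1-\hat c^2}\,g)$, with $g\sim\cN(0,\Id_n)$ independent of $(s,y,v)$. Since $\omega=\Pi Xv+ca$ and $c\to0$,
\[
\omega=\omega^\circ+e_1s+e_2g+e_3a,\qquad \omega^\circ=cs+\sqrt{1-c^2}\,g,
\]
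with scalars $e_1,e_2=o_P(n^{-1/2})$ and $e_3=O_P(n^{-1/2})$.

Expand the polynomial $h_k$ around $\omega_i^\circ$ in \eqref{eq:S}. The variables $s_i,g_i,a_i,D(y_i)$ have all moments. So the terms of degree at least two in $(e_1,e_2,e_3)$, and the terms linear in $e_1$ or $e_2$, contribute $o_P(1)$. The term linear in $e_3$ is $\sqrt n\,e_3/\|D\|$ times an average of i.i.d.\ variables of bounded variance. Since $\E[h_l(\omega_i^\circ)\,|\,s_i,y_i]=c^lh_l(s_i)$, their mean is
\[
\E[D(y_i)\,a_i\,h_k'(\omega_i^\circ)]=\sqrt k\,c^{k-1}\int D\,\zeta_1\,\zeta^\theta_{k-1}\,dp\longrightarrow0 .
\]
We may therefore replace $\omega$ by $\omega^\circ$. The variables $D(y_i)h_k(\omega_i^\circ)$ are i.i.d., with mean $c^k(\langle D,\zeta_k^0\rangle+\theta\|D\|^2)$, variance tending to $\|D\|^2$, and bounded fourth moment. As $nc^{2k}\to\kappa\rho^k$, Lyapunov's theorem gives \eqref{eq:clt}.

\subsection{Claim: every channel can be made smooth}\label{app:smooth}

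\paragraph{Gaussian teacher.} The first $n$ coordinates of $\sqrt d\,u$ are within total variation $2(n+3)/(d-n-3)$ of $\cN(0,\Id_n)$, for $n\le d-4$ \cite{DF}. Given $X$, the vector $s=Xu$ depends only on the projection of $u$ on the row space of $X$. At a cost $o(1)$ in total variation we may thus take
\[
s\,|\,X\sim\cN(0,K),\qquad K=XX^\top/d .
\]
This is the law of $Xw/\sqrt d$ for $w\sim\cN(0,\Id_d)$. Consider the event
\[
\Omega=\Big\{\|K-\Id\|_{\rm op}\le5\sqrt\alpha,\quad \max_{i,j}|K_{ij}-\delta_{ij}|\le\alpha^{5/4}\Big\}.
\]
It has probability $1-o(1)$. Indeed, the singular values of $X$ lie within $2\sqrt n$ of $\sqrt d$ with probability at least $1-2e^{-n/2}$ \cite{DS}, and the maximum is $O_P(\sqrt{\log d/d})$ by Bernstein's inequality. Let $\QQ_\theta$ be the law of the data with the Gaussian teacher, conditioned on $\Omega$. The samples remain exchangeable, and
\begin{equation}\label{eq:PQ}
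\sup_\theta\TV(\PP_\theta,\QQ_\theta)\to0 .
\end{equation}

\paragraph{Splitting the covariance.} Fix a small $\eta\in(0,1/16)$, and put $B=(K-\Id)/\eta^2$ and $\Sigma=\Id+B$. For large $d$ we have $\|B\|_{\rm op}\le1/2$ on $\Omega$. Given $X$, we can write
\[
s=\eta\,t+\sqrt{1-\eta^2}\,g,\qquad t\sim\cN(0,\Sigma),\quad g\sim\cN(0,\Id_n)\text{ independent.}
\]
Let $\mathcal M(s,t)=\cN(s;\eta t,1-\eta^2)/\varphi(s)=\sum_l\eta^lh_l(s)h_l(t)$ be Mehler's kernel. Given $(X,t)$ the labels are independent, and $y_i$ has law $L_\theta(y,t_i)\,p(dy)$, where
\[
L_\theta(y,t)=\E[\mathcal M(s,t)\,|\,y].
\]
This conditional expectation refers to one sample with $s\sim\cN(0,1)$ and $y\sim P_\theta(\cdot\,|\,s)$. In the same sense put $\Lambda(y)=\E[e^{\eta s^2}|\,y]$. The explicit form of $\mathcal M$ gives $e^{-\eta(s^2+t^2)}\le\mathcal M\le2e^{\eta(s^2+t^2)}$. With Jensen's inequality for the lower bound, we obtain
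\begin{equation}\label{eq:L}
\frac{e^{-\eta t^2}}{\Lambda(y)}\le L_\theta(y,t)\le2e^{\eta t^2}\Lambda(y),\qquad \int h_l(t)L_\theta(y,t)\varphi(t)\,dt=\eta^l\zeta_l^\theta(y).
\end{equation}

Under $\QQ_\theta$, the density of the labels given $X$ with respect to $p^{\otimes n}$ is $q_\theta=\E_t\prod_iL_\theta(y_i,t_i)$. It is positive and polynomial in $\theta$. Define the score $\ell_\theta=\partial_\theta\log q_\theta$ and the Fisher information $\mathcal F_\theta=\E_{\QQ_\theta}\ell_\theta^2$. Neither depends on $\eta$.

\subsection{Theorem \ref{thm:exact}: sharp bound on the Fisher information}\label{app:fisher}

\begin{proposition}\label{prop:fisher}
We have $\sup_\theta\mathcal F_\theta=O(1)$, and $\limsup_{d\to\infty}\mathcal F_\theta\le I$ for every $\theta\in[0,1]$.
\end{proposition}

\paragraph{Conventions.} Expectations and the norms $\|\cdot\|_r$ refer to the joint law of $(X,t,y)$ under $\QQ_\theta$. Constants may depend on $k,\kappa,\eta$ and the channels, but not on $\theta$ or $d$. Define $r_1>2$ by $1/2-1/r_1=1/(4k)$, and fix $r_2\in(2,r_1)$.

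For every $X\in\Omega$, the density of $s_i$ relative to $\varphi$ is bounded in $L^2(\varphi)$. Hence $\E[|F(y_i)|\,|\,X]\le C\|F\|$ for any $F$, and $a_i$ and $t_i$ have bounded moments of every order given $X$. H\"older's inequality below uses moments of $\Lambda(y_i)$ and $e^{\eta t_i^2}$ only up to an order that depends on $k$. We take $\eta$ small enough that these are also bounded given $X$. A bound ``in $L^r$'' holds for all the finitely many exponents that we need.

Let $B_i=(B_{ij})_{j\ne i}$, so that $|B_i|^2=O(\alpha)$. Given $(X,t_{-i})$, the variable $t_i$ is $\cN(\mu_i,V_i)$, with $\mu_i=B_i^\top\Sigma_{-i}^{-1}t_{-i}$ and $V_i=1+B_{ii}-B_i^\top\Sigma_{-i}^{-1}B_i$. Given $X$, the variables $\mu_i$ and $\mu_i-B_i\cdot t_{-i}$ are centred Gaussians, and on $\Omega$
\begin{equation}\label{eq:cavity}
\mathrm{Var}(\mu_i|X)=O(\alpha),\qquad \mathrm{Var}(\mu_i-B_i\cdot t_{-i}|X)=O(\alpha^2),\qquad 1-V_i=|B_i|^2+O(\alpha^{5/4}).
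\end{equation}
Finally, define $H_l(\mu;\gamma)$ by $e^{\lambda\mu-\lambda^2\gamma/2}=\sum_l\lambda^lH_l(\mu;\gamma)/l!$. The mean of $h_l$ under $\cN(\mu,V)$ is $H_l(\mu;1-V)/\sqrt{l!}$.

\paragraph{Step 1: a leave-one-out formula for the score.} Differentiate $q_\theta$, and in the $i$-th term integrate out $t_i$ given $t_{-i}$. This gives
\[
\partial_\theta q_\theta=\sum_i\E_t\Big[\bar D_i\prod_{j\ne i}L_\theta(y_j,t_j)\Big],\qquad \bar D_i=\int(L_1-L_0)(y_i,t')\,\cN(t';\mu_i,V_i)\,dt' .
\]
By Bayes' rule, $\ell_\theta=\E[T\,|\,X,y]$ with $T=\sum_i\bar D_i/L_\theta(y_i,t_i)$. Parseval's identity and \eqref{eq:L} give $T=\sum_{l\ge k}T_l$, where
\[
T_l=\frac{\eta^l}{\sqrt{l!}}\sum_if_{i,l}\,H_l(\mu_i;1-V_i),\qquad f_{i,l}=\frac{D_l(y_i)}{L_\theta(y_i,t_i)} .
\]
Given $(X,t)$, the $f_{i,l}$ are independent over $i$. They have mean $\int D_l\,dp=0$, and
\begin{equation}\label{eq:f}
\E[f_{i,l}^2\,|\,X,t]\le e^{\eta t_i^2}\int D_l^2\Lambda\,dp\le C\,3^le^{\eta t_i^2}.
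\end{equation}
The summands of $T_l$ are therefore orthogonal. From $|H_l(\mu;\gamma)|\le\E_Z(|\mu|+\sqrt{|\gamma|}\,|Z|)^l$ and \eqref{eq:cavity} we get $\|H_l(\mu_i;1-V_i)\|_4\le(C\sqrt{l\alpha})^l$. Since $l^l\le e^ll!$, it follows that $\|T_l\|_2\le\sqrt n\,(C\sqrt\alpha)^l$, with $C$ independent of $l$. Hence
\begin{equation}\label{eq:tail}
\|T-T_k\|_2=O\big(\sqrt{n\alpha^{k+1}}\big)=o(1),\qquad \|T_k\|_2=O(1).
\end{equation}
This proves $\sup_\theta\mathcal F_\theta=O(1)$. The remaining steps find the constant. We write $f_i=f_{i,k}$.

\paragraph{Step 2: a criterion for negligible terms.} Suppose that each $G_i$ is a sum of terms, each depending on $(X,t)$ and on at most $k$ labels, none of them $y_i$. Then
\begin{equation}\label{eq:negl}
\Big\|\sum_if_iG_i\Big\|_2^2\le(k+1)\sum_i\E[f_i^2G_i^2]\le Cn\max_i\|G_i\|_{r_2}^2 .
\end{equation}
To see this, condition on $(X,t)$ and take the Hoeffding decomposition $G_i=\sum_AG_{i,A}$ in the independent labels. Here $|A|\le k$ and $i\notin A$. Since $f_i$ is centred, $f_iG_{i,A}$ lies in the Hoeffding space indexed by $A\cup\{i\}$. These spaces are orthogonal, and each receives at most $k+1$ terms. This gives the first inequality. The second follows from \eqref{eq:f} and H\"older's inequality. In particular, coefficients $G_i$ that are $o(\alpha^{k/2})$ in $L^{r_2}$ contribute $o(1)$ in $L^2$.

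\paragraph{Step 3: multilinear forms.} Let $\xi_j=t_j-\eta a_j$, and
\[
\bar\xi_j=\E[\xi_j\,|\,X,y,t_{-j}]=\frac{\int(t'-\eta a_j)L_\theta(y_j,t')\,\cN(t';\mu_j,V_j)\,dt'}{\int L_\theta(y_j,t')\,\cN(t';\mu_j,V_j)\,dt'} .
\]
This depends on the labels only through $y_j$. By \eqref{eq:L}, the numerator vanishes at $(\mu_j,V_j)=(0,1)$. For $|V_j-1|\le1/2$, its gradient in $(\mu_j,V_j)$ is at most $C(1+|a_j|)\Lambda(y_j)e^{\mu_j^2}$. The denominator is at least $e^{-\eta(\mu_j^2+V_j)}/\Lambda(y_j)$. Thus
\[
|\bar\xi_j|\le C(1+|a_j|)\,\Lambda(y_j)^2e^{2\mu_j^2}\big(|\mu_j|+|1-V_j|\big).
\]
By \eqref{eq:cavity}, $\bar\xi_j=O(\sqrt\alpha)$ in $L^r$, conditionally on any $X\in\Omega$.

For vectors $g^1,\dots,g^k\in\RR^n$ and non-empty $A\subseteq\{1,\dots,k\}$, define
\[
[g^1,\dots,g^k]_i=\sum_{\substack{j_1,\dots,j_k\ne i\\ \text{distinct}}}\ \prod_{m=1}^kB_{ij_m}g^m_{j_m},\qquad U_A(i)=\sum_{j\ne i}B_{ij}^{|A|}\prod_{m\in A}g^m_j .
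\]
M\"obius inversion over the set partitions $\pi$ of $\{1,\dots,k\}$ gives
\begin{equation}\label{eq:mobius}
[g^1,\dots,g^k]_i=\sum_\pi\prod_{A\in\pi}(-1)^{|A|-1}(|A|-1)!\;U_A(i).
\end{equation}
We use this with each $g^m\in\{t,a,\bar\xi\}$, where $\bar\xi$ occurs at most once. The factors obey four bounds.
\begin{enumerate}[label=(\alph*),wide=0pt]
\item If $|A|\ge2$, then $U_A=O(\alpha^{1+5(|A|-2)/4})$ in $L^r$, with an extra factor $\sqrt\alpha$ if $\bar\xi$ occurs in $A$. This is Minkowski's inequality given $X$, together with the definition of $\Omega$. For $|A|\ge3$ the bound is $o(\alpha^{|A|/2})$.

\item $\sum_{j\ne i}B_{ij}t_j=O(\sqrt\alpha)$ in $L^r$, because given $X$ it is Gaussian with variance $O(\alpha)$.

\item $\sum_{j\ne i}B_{ij}a_j=O(\sqrt\alpha)$ in $L^r$. Take $i=1$, and work with the Gaussian teacher before conditioning on $\Omega$. The sum equals $\eta^{-2}x_1\cdot v'$, with $v'=\sum_{j\ge2}a_jx_j/d$. Let $\Omega'\supseteq\Omega$ be the event that the submatrix $(K_{jj'})_{j,j'\ge2}$ obeys the two bounds defining $\Omega$. Then $x_1$ is independent of $(v',\Omega')$, and $|v'|^2\le2\sum_{j\ge2}a_j^2/d$ on $\Omega'$. So $\E[1_\Omega|x_1\cdot v'|^r]\le C\,\E[1_{\Omega'}|v'|^r]\le C\alpha^{r/2}$.

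\item $\sum_{j\ne i}B_{ij}\bar\xi_j=O(\alpha^{3/4})$ in $L^{r_1}$. This sum is the $i$-th entry of $B^\circ\bar\xi$, where $B^\circ$ is the off-diagonal part of $B$ and $\|B^\circ\|_{\rm op}=O(\sqrt\alpha)$. By exchangeability, its $r_1$-th moment is at most $n^{-1}\E|B^\circ\bar\xi|^{r_1}\le n^{-1}(C\alpha\sqrt n)^{r_1}$. It remains to note that $n^{1/2-1/r_1}=O(\alpha^{-1/4})$.
\end{enumerate}

When all the $g^m$ are equal, write $U_{|A|}$ for $U_A$. The partitions into singletons and pairs then sum to $H_k(U_1;U_2)$. By (a)--(c), for $g=t$ or $g=a$,
\begin{equation}\label{eq:hermite}
[g,\dots,g]_i=H_k\big(U_1(i);U_2(i)\big)+o(\alpha^{k/2})\quad\text{in }L^r .
\end{equation}
The same holds with $k-1$ in place of $k$.

\paragraph{Step 4: replacing the latent variables by functions of the labels.} Take $g=t$. Given $X$, the Gaussian quadratic form $U_2(i)$ has mean $|B_i|^2(1+o(1))$ and variance at most $2\|\Sigma\|_{\rm op}^2\sum_{j\ne i}B_{ij}^4=o(\alpha^2)$. By hypercontractivity and \eqref{eq:cavity}, $U_2(i)=1-V_i+o(\alpha)$ and $U_1(i)=\mu_i+O(\alpha)$ in $L^r$. So \eqref{eq:hermite} gives
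\[
H_k(\mu_i;1-V_i)=[t,\dots,t]_i+o(\alpha^{k/2})\quad\text{in }L^r .
\]
By \eqref{eq:negl}, we may substitute $[t,\dots,t]_i$ in $T_k$ at a cost $o(1)$ in $L^2$.

By multilinearity, $[t,\dots,t]_i-[\eta a,\dots,\eta a]_i$ is the sum of the $k$ forms $[\eta a,\dots,\eta a,\xi,t,\dots,t]_i$. Consider a monomial of $f_i\,[\eta a,\dots,\eta a,\xi,t,\dots,t]_i$, and let $\xi_j$ be its factor from $\xi$. All indices in the monomial are distinct, so no other factor depends on $t_j$. Its conditional expectation given $(X,y)$ is therefore unchanged when $\xi_j$ is replaced by $\bar\xi_j$. After this replacement, \eqref{eq:mobius} and (a)--(d) show that the form is $O(\alpha^{k/2+1/4})$ in $L^{r_2}$. It satisfies the hypothesis of Step 2, so it is negligible. Together with \eqref{eq:tail}, this proves
\begin{equation}\label{eq:Tstar}
\big\|\ell_\theta-\E[T^*|X,y]\big\|_2\to0,\qquad T^*=\frac1{\sqrt{k!}}\sum_if_iW_i,\qquad W_i=\sum_{\substack{j_1,\dots,j_k\ne i\\ \text{distinct}}}\prod_{m=1}^kK_{ij_m}a_{j_m}.
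\end{equation}
The powers of $\eta$ have cancelled because $\eta^2B_{ij}=K_{ij}$ for $i\ne j$.

\paragraph{Step 5: the second moment of $T^*$.} By exchangeability,
\[
k!\,\E(T^*)^2=n\,\E[f_1^2W_1^2]+n(n-1)\,\E[f_1f_2W_1W_2].
\]
For $i=1,2$, let $W_i'$ be defined like $W_i$, but with $k-1$ distinct indices, all at least $3$. The form $W_1$ does not involve $y_1$, and it involves $y_2$ only through the term $kK_{12}a_2W_1'$. The same holds for $W_2$ with the roles exchanged. Integrating out $y_1$ and $y_2$, and using $\int D\,dp=0$, gives
\begin{equation}\label{eq:cross}
\E[f_1f_2W_1W_2]=k^2\langle D,\zeta_1\rangle^2\;\E[K_{12}^2W_1'W_2'].
\end{equation}

Put $\tilde U_m(i)=\sum_{j\ge3}(K_{ij}a_j)^m$. A single term $K_{ij}a_j$ is $O(\alpha^{5/4})$ in $L^r$, so \eqref{eq:hermite} gives
\[
W_1=H_k\big(\tilde U_1(1);\tilde U_2(1)\big)+o(\alpha^{k/2}),\qquad W_i'=H_{k-1}\big(\tilde U_1(i);\tilde U_2(i)\big)+o(\alpha^{(k-1)/2}).
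\]
These variables depend only on the data. By \eqref{eq:PQ}, their limits in law can be computed under $\PP_\theta$.

Under $\PP_\theta$ we have $\tilde U_1(i)=x_i\cdot\tilde v$, where $\tilde v=\sum_{j\ge3}a_jx_j/d$ is independent of $(x_1,x_2)$. By \eqref{eq:Xa}, $|\tilde v|^2=\rho\alpha(1+o_P(1))$. Given $(x_i,u)$, the sum $\tilde U_2(i)$ has i.i.d.\ terms, and Chebyshev's inequality gives $\tilde U_2(i)=\rho\alpha(1+o_P(1))$. Splitting $x_1$ and $x_2$ along $\tilde v$ and its orthogonal complement shows that
\[
\big(\sqrt d\,K_{12},\ x_1\cdot\tilde v/|\tilde v|,\ x_2\cdot\tilde v/|\tilde v|\big)\Longrightarrow(Z_0,Z_1,Z_2).
\]
Hence
\[
\frac{W_1}{(\rho\alpha)^{k/2}}\Longrightarrow\sqrt{k!}\,h_k(Z_1),\qquad \frac{d\,K_{12}^2W_1'W_2'}{(\rho\alpha)^{k-1}}\Longrightarrow(k-1)!\,Z_0^2\,h_{k-1}(Z_1)\,h_{k-1}(Z_2).
\]
Under $\QQ_\theta$, the variable $\sqrt d\,K_{12}$ has bounded moments. By (a) and (c), both left-hand sides are therefore bounded in $L^5$, and their first four moments converge.

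The second limit is centred, because $k\ge2$. By \eqref{eq:cross}, the cross terms contribute $o(n^2\alpha^{k-1}/d)=o(n\alpha^k)=o(1)$. For the diagonal terms, \eqref{eq:f} gives
\[
\E[f_1^2W_1^2]\le\Big(\int D^2\Lambda\,dp\Big)\Big(\E W_1^2+\|e^{\eta t_1^2}-1\|_2\,\|W_1\|_4^2\Big).
\]
With \eqref{eq:Tstar} and Jensen's inequality, we conclude that
\[
\limsup_{d\to\infty}\mathcal F_\theta\le\kappa\rho^k\Big(\int D^2\Lambda\,dp\Big)\Big(1+3^k\|e^{\eta Z^2}-1\|_2\Big).
\]
The left side does not depend on $\eta$. As $\eta\to0$, the right side tends to $I$ by dominated convergence. This proves Proposition~\ref{prop:fisher}.\qed

\subsection{Theorem \ref{thm:exact}: the likelihood ratio}\label{app:lan}

Write $\E_\theta$ for expectation under $\QQ_\theta$, and $Y_\theta=S-\theta\sqrt I$. By \eqref{eq:clt} and \eqref{eq:PQ}, $Y_\theta\Rightarrow Z$ under $\QQ_\theta$. Thus $S$ asymptotically attains the Cram\'er--Rao bound, and we use this to identify the score.

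Let $\psi$ be bounded, with a bounded continuous derivative. Integrating the derivative of $\E_\theta\psi(Y_\theta)$ over $\theta\in[0,1]$ gives
\[
\int_0^1\E_\theta[\ell_\theta\psi(Y_\theta)]\,d\theta=\E_1\psi(Y_1)-\E_0\psi(Y_0)+\sqrt I\int_0^1\E_\theta\psi'(Y_\theta)\,d\theta .
\]
The right side tends to $\sqrt I\,\E\psi'(Z)=\sqrt I\,\E[Z\psi(Z)]$. By Proposition~\ref{prop:fisher} and the reverse Fatou lemma,
\[
\limsup_{d\to\infty}\int_0^1\E_\theta\big(\ell_\theta-\sqrt I\,\psi(Y_\theta)\big)^2d\theta\le I\,\E\big(Z-\psi(Z)\big)^2 .
\]
Fix $M>0$. The right side can be made arbitrarily small with $\psi$ equal to the identity on $[-M-\sqrt I,M+\sqrt I]$. Therefore
\begin{equation}\label{eq:scoreS}
\int_0^1\E_\theta\big[\,|\ell_\theta-\sqrt I\,Y_\theta|\;1_{|S|\le M}\big]\,d\theta\longrightarrow0 .
\end{equation}
Now use the identity
\[
\partial_\theta\big(q_\theta\,e^{-\theta\sqrt IS+\theta^2I/2}\big)=q_\theta\,e^{-\theta\sqrt IS+\theta^2I/2}\,\big(\ell_\theta-\sqrt I\,Y_\theta\big).
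\]
The exponential is bounded on $\{|S|\le M\}$. Integrating over $\theta$ and over this event, \eqref{eq:scoreS} gives
\[
\E_0\Big[\,\Big|\frac{q_1}{q_0}\,e^{-\sqrt IS+I/2}-1\Big|\;1_{|S|\le M}\Big]\longrightarrow0 .
\]
Since $M$ is arbitrary and $S$ is tight, $\log(q_1/q_0)=\sqrt I\,S-I/2+o_P(1)$ under $\QQ_0$. Finally, by \eqref{eq:PQ},
\[
\Etest=\E_0\min(1,q_1/q_0)+o(1)\longrightarrow\E\min\big(1,e^{\sqrt IZ-I/2}\big)=2\Phi(-\sqrt I/2).
\]
This completes the proof of Theorem~\ref{thm:exact}.\qed

\subsection{Theorem \ref{thm:class}: the list of sample complexities}\label{app:class}

If $k=0$, the label laws differ, and $n\to\infty$ suffices by the law of large numbers. If $k\ge2$ and $\rho>0$, use monotonicity in $n$ and let $\kappa\to0$ or $\kappa\to\infty$ in Theorem~\ref{thm:exact}. Two cases remain.

\paragraph{The case $k=1$.} Let $n=o(\sqrt d)$. Then $\E\|K-\Id\|_F^2=n(n+1)/d\to0$, so the relative entropy of $\cN(0,K)$ with respect to $\cN(0,\Id)$ tends to zero in probability. By the first paragraph of Appendix~\ref{app:smooth}, both $\PP_0$ and $\PP_1$ are within $o(1)$ in total variation of the law under which $y\sim p^{\otimes n}$ is independent of $X$.

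Conversely, $\nu_1^1\ne\pm\nu_1^0$, so some bounded $F$ has $|\int F\,d\nu_1^0|\ne|\int F\,d\nu_1^1|$. Average $F(y_i)x_i$ over each half of the sample, and take the inner product of the two averages. This statistic has mean $(\int F\,d\nu_1)^2$ and variance $O(1/n+d/n^2)$. It separates the channels when $n\gg\sqrt d$.

\paragraph{The case $k\ge2$, $\rho=0$.} For either channel and any $\eta<1$, consider the smoothed channel $L(y,s)\,p(dy)$ defined as in Appendix~\ref{app:smooth}. Compare its data law with the one in which the labels are independent of $X$. Let $R$ be the overlap of two independent uniform directions. As in \cite{DPLB}, the second moment of the likelihood ratio is
\[
\E\Big(1+\sum_{l\ge2}\eta^{2l}\|\zeta_l\|^2R^l\Big)^n\le\E\Big(1+\frac{R^2}{1-|R|}\Big)^n\le\E(1-R^2)^{-2n}.
\]
Since $R^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$, the right side tends to one when $n=o(d)$. It does not depend on $\eta$. As $\eta\uparrow1$, the smoothed data law converges weakly to the original one. Total variation is weakly lower semicontinuous, so $\Etest\to1$.

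Conversely, let $n\gg d$. The sets $\{(x,y):x\cdot v\le\lambda,\ y\le\lambda'\}$ form a class of VC dimension $O(d)$, so their empirical probabilities are uniformly accurate to $O_P(\sqrt{d/n})$. A minimum-distance test therefore succeeds, provided that the one-sample laws of $(P_0,u)$ and $(P_1,u')$ stay a fixed distance apart on this class, for all $d,u,u'$.

Suppose instead that the distance tends to zero along a sequence with $u\cdot u'\to R$. Taking $v=u$ shows that the law of $(s,y)$ under $P_0$ equals the law of $(Rs+\sqrt{1-R^2}Z,\,y)$ under $P_1$. Thus $\nu_l^0=R^l\nu_l^1$ for all $l$. Taking $v=u'$ gives $\nu_l^1=R^l\nu_l^0$. If $|R|=1$, the channels agree up to reflection. If $|R|<1$, all $\nu_l$ with $l\ge1$ vanish and the channels agree. Both conclusions contradict $k<\infty$.\qed

\subsection{Theorem \ref{thm:norm}: thresholds for the norm}\label{app:norm}

Put $k=2J+1$ for the first statement and $k=2$ for the second.

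\paragraph{The first $k$ moments determine $\tau$.} Two slope laws $\sum_j\epsilon_j\delta_{b_j}$ differ by a signed measure with at most $2J+2$ atoms. By the Vandermonde determinant, they are equal if their moments up to order $2J+1$ agree. The norm $\tau$ is the atom of mass greater than $1/2$. When $J=1$ and $\beta\in[0,1)$ is fixed, the ratio
\begin{equation}\label{eq:ratio}
\frac{m_2}{m_1^2}=1+\frac{\epsilon(1-\epsilon)(1-\beta)^2}{(1-\epsilon(1-\beta))^2}
\end{equation}
is strictly increasing in $\epsilon\in[0,1/2]$. So $(m_1,m_2)$ determines $\epsilon$, and then $\tau=m_1/\Gamma$.

Since $m_1>0$, in both cases $\tau$ is a function of $(F_1,\dots,F_k)$, where $F_l=m_lm_1^l$. By compactness of $\Theta$, this function is uniformly continuous.

\paragraph{Sufficiency.} Let $\bar v$ be the average of $y_ix_i$ over the first half of the sample. Uniformly over $\Theta$ and $u$, we have $u\cdot\bar v=m_1+O_P(n^{-1/2})$ and $|\bar v|^2=O_P(1+d/n)$. Let $\hat F_l$ be the average over the second half of
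\[
|\bar v|^l\,y_i^l\,h_l\big(x_i\cdot\bar v/|\bar v|\big)/\sqrt{l!}.
\]
Gaussian integration by parts gives $\E[y^lh_l(s)]=\sqrt{l!}\,m_l$. Given $\bar v$, the variable $\hat F_l$ thus has mean $m_l(u\cdot\bar v)^l$ and variance $O(|\bar v|^{2l}/n)$.

If $n/d^{k/(k+1)}\to\infty$, then $(1+d/n)^k/n\to0$. Hence $\hat F_l-F_l\to0$ in probability for $l\le k$, uniformly over $\Theta$ and $u$. Let $\hat\tau$ be the norm at a point of $\Theta$ that minimises $\max_{l\le k}|\hat F_l-F_l|$. By the previous paragraph, $\hat\tau$ is uniformly consistent.

\paragraph{Necessity.} We construct two camouflaged points of $\Theta$ with the same $\sigma$, separation order $k$, and different norms. Whenever we move a slope we reset $\Delta_j=\sigma^2-b_j^2$. Small moves from the given interior point stay in $\Theta$.

For the first statement, we may assume that the slopes are distinct and the weights positive. Consider the map $(\epsilon_j,b_j)_{0\le j\le J}\mapsto(m_0,\dots,m_{2J+1})$. Its Jacobian is invertible, because a left null vector would give a non-zero polynomial of degree at most $2J+1$ with $J+1$ double roots. By the inverse function theorem, a nearby point has the same $m_0=1,m_1,\dots,m_{2J}$ and a different $m_{2J+1}$. Its norm $b_0$ is different too. Otherwise the difference of the two slope laws would have at most $2J+1$ atoms and vanishing moments up to order $2J$, and so would be zero.

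For the second statement, change $\epsilon$ slightly and keep $m_1=\Gamma\tau$ fixed. Then $\tau$ changes, and so does $m_2$, by \eqref{eq:ratio}.

By \eqref{eq:camo}, each pair has separation order $k$ and $\rho=m_1^2/\sigma^2>0$. Suppose that $n\le Cd^{k/(k+1)}$ along a subsequence. Theorem~\ref{thm:exact} and monotonicity in $n$ keep $\Etest$ bounded away from zero along it. A uniformly consistent $\hat\tau$ would give a test with vanishing error, which is a contradiction.\qed

\end{document}
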